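# A QUASI-POLYNOMIAL CONTINUATION ALGORITHM FOR CONVEX QUADRATICALLY CONSTRAINED PROGRAMMING

Claude

*Autonomous unpublished manuscript*

**Abstract.** A convex quadratic program with unit bounds, $n$ variables, and $m$ convex quadratic constraints is solved to accuracy $\varepsilon$ by means of $(n+m+\log\log(1/\varepsilon))^{O(\log(n+m))}$ linear programs and arithmetic operations. No constraint qualification, strict convexity, or nondegeneracy is assumed. The main tool is an extrapolation step which gives superlinear progress at all but polynomially many values of a continuation parameter. Combined with recently announced strongly polynomial algorithms for linear programming, the method decides exactly whether a system of convex quadratic inequalities with integer coefficients is solvable, in quasi-polynomially many arithmetic operations. The bounds count operations at unit cost and are not bounds on bit complexity.

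**Key words.** convex quadratic constraints, continuation, extrapolation, degeneracy, exact feasibility, arithmetic complexity

**AMS subject classifications.** 90C20, 90C25, 90C60, 68Q25

## 1. Introduction

We study the problem

[QCQP]
$$\min_y\ q_0(y)\quad\text{subject to}\quad q_i(y)\le 0\ \ (i=1,\dots,m),\qquad -\mathbf 1\le y\le \mathbf 1,$$

where $y\in\mathbb R^n$ and the $q_i$ are convex quadratic functions with rational coefficients. Let $r$ be the sum of the ranks of their Hessians. Then $r\le n(m+1)$, and we assume $r\ge1$.

For $m=0$ and strictly convex $q_0$, Madsen, Nielsen, and Pınar [7] showed that a continuation parameter $\gamma$ need not be driven to zero. Once the sign pattern along their Huber path has settled, an extrapolation gives the solution, even for a degenerate problem. We ask how much of this survives when there are quadratic constraints. Solutions may then be irrational, and chains such as $y_{i+1}\ge y_i^2$ produce doubly exponentially small quantities. A method whose cost grows like $\log(1/\varepsilon)$ needs exponentially many steps to resolve them. To obtain exact answers one wants the dependence $\log\log(1/\varepsilon)$, globally and on degenerate problems.

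We count rational arithmetic operations and comparisons at unit cost. The results are as follows.

**P0.** For any schedule of values $\gamma$ that decreases fast enough and dominates the error of a fixed dual certificate, an extrapolation by linear programming is superlinear in all but polynomially many rounds (Theorem 2.1). No active set has to settle.

**P1.** If [QCQP] is feasible and its coefficients lie in $[-1,1]$, an $\varepsilon$-feasible and $\varepsilon$-optimal point is found with $(n+m+\log\log(1/\varepsilon))^{O(\log 2r)}$ operations and linear programs (Theorem 4.1).

**P2.** If the coefficients are integers of at most $\tau$ bits, solvability of $q_1\le0,\dots,q_m\le0$ in $\mathbb R^n$ is decided exactly with $(n+m+\log\tau)^{O(\log 2r)}$ operations and linear programs (Theorem 4.2).

According to the preprint [15], which improves a 2026 algorithm of OpenAI, a linear program can be solved in a number of operations polynomial in its numbers of variables and constraints. With that result, P1 and P2 become bounds on operations alone. We use [15] for nothing else.

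The core of the method has the following form.

```
repeat
    extrapolate along every schedule started so far
    call the method recursively for certificates of half the support
    start new schedules for γ from the current box
until a prescribed number of rounds is reached.
```

To our knowledge, the earlier bounds for P2 are exponential when both $n$ and $m$ grow. Algebraic methods are polynomial for fixed $n$ [10, 11] or fixed $m$ [2, 5]. Interior point methods [8] are polynomial in $\log(1/\varepsilon)$. The dependence $\log\log(1/\varepsilon)$ was obtained by Renegar [11] at a cost exponential in $n$, and by Ye [14] for one ball constraint. For linear constraints and separable quadratic objectives, strongly polynomial algorithms are known for networks [13] and combinatorial matrices [4].

Several ingredients have precedents. Approximation by tangents goes back to Kelley [6]. Charging slow rounds to irreversible events that the algorithm cannot observe follows Vavasis and Ye [12]. Halving a bound on the size of an unknown witness is the device of Parys [9] for parity games. Our split between a light and a heavy leading set was also influenced by a recollection of a 2026 OpenAI preprint on mean-payoff games, although no result of that preprint is used.

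Section 2 develops the approximation and proves P0. Section 3 gives the algorithm, and section 4 derives P1 and P2. Section 5 discusses the limits of the results.

## 2. A polyhedral approximation and its extrapolation

We work with a normal form. Let $I$ and $J$ be disjoint index sets with $|J|=r$ and $N=|I|+r$. Let $g_j$ $(j\in I\cup J)$ be affine functions of a vector $x$, and let $u_j$ $(j\in J)$ be nonconstant affine functions. We assume that
$$P=\{x: g_j(x)\ge0,\ j\in I\}$$
is bounded, and that $|u_j|\le\frac12$ and $|g_j|\le2$ on $P$ for $j\in J$. Every quantity indexed by $J$, including $u$, is taken to be zero on $I$ unless it is explicitly extended. Define the open convex set
$$F=\{x: g_j(x)>u_j(x)^2,\ j\in I\cup J\}.$$

For $v\in\mathbb R^J$ define the affine functions
$$\ell_j^v=g_j-2v_ju_j+v_j^2=g_j-u_j^2+(u_j-v_j)^2. \tag{2.1}$$
They are positive on $F$, and for $c\in\mathbb R^J$ they satisfy
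$$\ell_j^v=\ell_j^c+2(c_j-v_j)(u_j-c_j)+(c_j-v_j)^2. \tag{2.2}$$

Fix $0<\varepsilon\le\frac14$. Put
$$\Gamma_0=1000N^2,\qquad \Gamma_{h+1}=\Gamma_h^2,\qquad d=\min\{h:\Gamma_h\ge1/\varepsilon\}.$$
Thus $d=O(\log\log(1/\varepsilon))$. The *cost* of a procedure is its number of operations plus its number of linear programs. Every linear program below has polynomially many variables and constraints in terms of $N+d$.

Square roots are needed only within a factor of two. All radicands lie in ranges $[1/Z,Z]$ with $\log\log Z$ polynomial in $N+d$. Bisection on the binary exponent, with powers formed by repeated squaring, therefore finds the roots at polynomial cost.

### 2.1. Boxes and certificates

A *box* is a product $B=\prod_{j\in J}B_j$ of closed subintervals of $[-\frac12,\frac12]$. It is *valid* if $u(F)\subseteq B$. With $c$ the midpoint of $B$ and $|B_j|$ the length of $B_j$, put
$$R(B)=\{x\in P: u(x)\in B,\ \ell_j^c(x)\ge0\ (j\in J)\},$$
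$$\omega_j=\max\{|B_j|^2,\varepsilon\}\quad(j\in J),\qquad \rho_j=\max\Big\{\omega_j,\ \max_{R(B)}\ell_j^c\Big\}\quad(j\in I\cup J).$$

Let $B$ be valid. Since $F$ is open and the $u_j$ $(j\in J)$ are nonconstant, all inequalities of $R(B)$ are strict on $F$. Replacing $P$ by $R(B)$ therefore adds $3r$ inequalities and leaves $F$ unchanged.

If an interval or a polyhedron known to contain $u_j(F)$ or $F$ turns out to be empty, or if some $\rho_j$ vanishes, then $F=\emptyset$. In these cases all procedures stop and report this.

**DEFINITION 2.1.** *A certificate is a triple $(\lambda,v,\eta)$ with $\lambda\in[0,1]^J$, $v\in\mathbb R^J$, $\eta\ge\varepsilon$, and*
$$\sum_{j\in J}\lambda_j\ell_j^v\le\eta\quad\text{on }P.$$
*Its order is the number of nonzero $\lambda_j$. Its error on $B$ is $\mu(B)=\max_{j\in J}\lambda_j\omega_j$.*

By (2.1), a certificate implies $\sum\lambda_j(u_j-v_j)^2\le\eta$ on $F$. Our aim is a valid box with $\mu(B)\le16\eta$ for all certificates simultaneously. The certificates themselves are not known to the algorithm.

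Divide each $B_j$ into $4r$ equal parts. Let $R^+(B)$ consist of the $x\in P$ with $u(x)\in B$ and $\ell_j^a(x)\ge0$ for all $j\in J$ and all $4r+1$ division points $a_j$. A *basic step* replaces each $B_j$ by the range of $u_j$ on $R^+(B)$. It preserves validity.

**LEMMA 2.1.** *If a basic step turns $B$ into $B'$, then $\mu(B')\le\max\{\mu(B)/2,\,16\eta\}$ for every certificate.*

*Proof.* Using the nearest division point in (2.1) gives $g_j-u_j^2\ge-\omega_j/(64r^2)$ on $R^+(B)$. Hence $\sum\lambda_j(u_j-v_j)^2\le\eta+\mu(B)/64$ there, and $\lambda_j|B_j'|^2\le4\eta+\mu(B)/16$. Also $\lambda_j\varepsilon\le\eta$. ∎

**LEMMA 2.2.** *Let $(\lambda,v,\eta)$ be a certificate and $X\subseteq J$. Setting $\lambda_j$ to zero outside $X$ gives a certificate for the polyhedron $R(B)$, with $\eta$ replaced by $\eta+\frac14\sum_{j\notin X}\lambda_j\omega_j$.*

*Proof.* On $R(B)$ we have $\ell_j^v\ge\ell_j^c-(u_j-c_j)^2\ge-\omega_j/4$. ∎

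We say that a vector $\lambda\ge0$ indexed by $I\cup J$ *fits* $(B,\gamma)$ if $\lambda_j\rho_j\le\gamma$ for all $j$, and there are $e\in\mathbb R^J$ and $\kappa\in\mathbb R$ with
$$\sum_{I\cup J}\lambda_j\ell_j^c+\sum_Je_j(u_j-c_j)\equiv\kappa,\qquad e_j^2\le\lambda_j\gamma,\qquad|\kappa|\le\gamma. \tag{2.3}$$
Here $\equiv$ means equality for all $x$. The property is preserved when $\gamma$ increases, and when $\lambda$ and $\gamma$ are multiplied by the same positive number.

If $P\ne\emptyset$, Farkas' lemma extends the multipliers of a certificate to nonnegative values on $I$ such that
$$\sum_{I\cup J}\lambda_j\ell_j^v\equiv\kappa_0\le\eta. \tag{2.4}$$
The extension does not depend on a box.

**LEMMA 2.3.** *If $R(B)\neq\emptyset$ and $\gamma\ge20r\max\{\mu(B),\eta\}$, then any extension satisfying (2.4) fits $(B,\gamma)$.*

*Proof.* Put $\bar\mu=\max\{\mu(B),\eta\}$. On $R(B)$, (2.1) and (2.4) give
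$$\sum_{I\cup J}\lambda_j\big(\ell_j^c+(u_j-v_j)^2\big)=\kappa_0+\sum_J\lambda_j(u_j-c_j)^2\le\kappa_0+\tfrac14r\bar\mu\le\tfrac54r\bar\mu .$$
All terms on the left are nonnegative. It follows that $\lambda_j\rho_j\le\frac54r\bar\mu$ and $\kappa_0\ge-\frac14r\bar\mu$. From $(c_j-v_j)^2\le2(u_j-v_j)^2+2(u_j-c_j)^2$ we also get $\sum\lambda_j(c_j-v_j)^2\le3r\bar\mu$.

By (2.2), the identity in (2.3) holds with $e_j=2\lambda_j(c_j-v_j)$ and $\kappa=\kappa_0-\sum\lambda_j(c_j-v_j)^2$. These satisfy $e_j^2\le12r\bar\mu\lambda_j$ and $|\kappa|\le4r\bar\mu$. ∎

### 2.2. The extrapolation theorem

Consider rounds $t=1,\dots,T$ with boxes $B^1\supseteq\dots\supseteq B^T$, and a *schedule* of positive numbers $\gamma_1,\dots,\gamma_{T+1}$ with
$$\Gamma_0\le\gamma_t/\gamma_{t+1}\le\Gamma_d. \tag{2.5}$$
We allow the constant term of one linear constraint $g_0$, $0\in I$, to be nonincreasing in $t$. This constraint will be a bound on the objective in section 3.3. A superscript $t$ marks the data of round $t$. In particular, $R^t=R(B^t)$ is formed with $g_0^t$, and we write
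$$\Psi^t_{z,v}=\sum_{I\cup J}z_j\ell_j^v\qquad\text{with }g_0=g_0^t .$$
We assume that all $\rho_j^t$ are positive, and put
$$\beta_j^t=\min_{t'\le t}\ \gamma_{t'}/\rho_j^{t'} .$$

For a positive vector $b$, let $D_t(b)$ be the set of all $z\in\mathbb R^{I\cup J}$ with $|z_j|\le b_j$ for which there are $e$ and $\kappa$ satisfying
$$\Psi^t_{z,c^t}+\sum_Je_j(u_j-c_j^t)\equiv\kappa,\qquad|e_j|\le\sqrt{b_j\gamma_t},\qquad|\kappa|\le\gamma_t. \tag{2.6}$$
This is a polytope symmetric about the origin.

**Procedure EXTRAPOLATE in round $t$.** For every $G\in\{\Gamma_0,\dots,\Gamma_d\}$, every $a\in\{1,\dots,t\}$, and every $i\in I\cup J$, do the following.

1. Put $\theta=G^{-10}$ and $S=\{j:\beta_j^t>\theta\beta_j^a\}$. Put $b_j=\beta_j^t$ for $j\in S$, and $b_j=\theta\beta_j^t$ otherwise.
2. Maximize $z_i$ over the nonnegative $z\in D_t(b)$, with the square roots in (2.6) rounded up by at most a factor of two.
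3. Among the vectors $v=u(\hat x)$ with $\hat x\in R^t$, choose one that minimizes the oscillation $\max_{R^t}\Psi^t_{z,v}-\min_{R^t}\Psi^t_{z,v}$.
4. Output $(z,v)$.

Step 2 is a linear program. So is step 3 after the maximum and minimum are dualized, because the gradient of $\Psi^t_{z,v}$ is affine in $v$. The procedure uses no data from later rounds.

**THEOREM 2.1.** *Assume (2.5). Suppose that $R^1,\dots,R^T$ have a common point and that one vector $\lambda$ fits $(B^t,\gamma_t)$ for every $t\le T$. Put $E=4000N^3(d+1)$. Then, with at most $E$ exceptions, each round $t\le T$ has the following property. For every $i\in I\cup J$ the output contains a pair $(z,v)$ with $z_i\ge\lambda_i$ and*
$$\Psi^T_{z,v}\le\delta_t:=\frac{\gamma_t}{16}\Big(\frac{\gamma_{t+1}}{\gamma_t}\Big)^4\quad\text{on }R^t. \tag{2.7}$$

*Proof.* Fix $G\in\{\Gamma_0,\dots,\Gamma_d\}$ and $\theta=G^{-10}$. Call $t$ a *$G$-round* if $G\le\gamma_t/\gamma_{t+1}<G^2$. It suffices to show that at most $4000N^3$ of the $G$-rounds are exceptional.

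*(i) Phases.* We have $\lambda\le\beta^t$, and $\beta^t$ is nonincreasing. Hence $A_t=\{j:\lambda_j>\theta\beta_j^t\}$ can only grow. Split the rounds into at most $N+1$ intervals on which $A_t$ is constant.

Consider one interval, with first round $a$. Let $S_t$ and $b^t$ be the objects of step 1 for this $G$ and $a$. If $j\in A_t=A_a$, then $\beta_j^t\ge\lambda_j>\theta\beta_j^a$, so $j\in S_t$. It follows that $\lambda\le b^t$, and (2.3) gives $\lambda\in D_t(b^t)$. Thus step 2 returns $z_i\ge\lambda_i$.

The set $S_t$ can only shrink within the interval. Altogether there are at most $(N+1)^2\le4N^2$ *phases* in which $a$ and $S=S_t$ are constant. Fix a phase. Within it $b^t$ is nonincreasing.

*(ii) A common center.* Let $x^*$ be a common point of the $R^t$, and let $u^*=u(x^*)$. Write $\ell_j^*$ for $\ell_j^{u^*}$, formed with $g_0^T$. Define $D_t^*$ like $D_t(b^t)$, but with $u^*$ and $g_0^T$ in place of $c^t$ and $g_0^t$. The sets $D_t^*$ decrease within the phase.

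We have $b_j^t(c_j^t-u_j^*)^2\le\beta_j^t\rho_j^t\le\gamma_t$. The constant $g_0^t-g_0^T$ lies between $0$ and $g_0^t(x^*)\le\rho_0^t$. Rewrite (2.6) about $u^*$ by means of (2.2), and replace $g_0^t$ by $g_0^T$. The new coefficients satisfy $|e_j|\le3\sqrt{b_j^t\gamma_t}$ and $|\kappa|\le(2r+2)\gamma_t$. Allowing for the rounding, the vector found in step 2 therefore satisfies
$$z\in6N\,D_t^*. \tag{2.8}$$
From (2.1) and the bound on $g_0^t-g_0^T$ we also obtain
$$|\ell_j^*|\le2\rho_j^t\le2\gamma_t/\beta_j^t,\qquad(u_j-u_j^*)^2\le\gamma_t/\beta_j^t\qquad\text{on }R^t. \tag{2.9}$$

*(iii) The sets rarely shrink much.* Define the symmetric convex bodies
$$K_t=\{(z_j/\beta_j^a)_{j\in S}:z\in D_t^*\}+[-\theta^2,\theta^2]^S .$$
They decrease within the phase and lie between $[-\theta^2,\theta^2]^S$ and $[-2,2]^S$. For a $G$-round $t$, let $t'$ be the twentieth $G$-round after it. Call $t$ *good* if $t'$ exists, belongs to the same phase, and $K_t\subseteq GK_{t'}$. The inclusion is vacuous when $S=\emptyset$.

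Let $\det K$ be the largest absolute determinant of $|S|$ vectors from $K$. Suppose that $p\in K_t\setminus GK_{t'}$, and expand $p$ in a basis attaining $\det K_{t'}$. The absolute values of the coefficients sum to more than $G$, so one exceeds $G/N$. Exchanging that basis vector for $p$ shows that
$$\det K_t\ge(G/N)\det K_{t'}\ge G^{1/2}\det K_{t'} .$$

Over the whole phase $\det K_t$ decreases by a factor of at most $(2/\theta^2)^N\le G^{21N}$. Number the $G$-rounds of the phase consecutively. In each residue class modulo $20$ the inclusion fails at most $42N$ times. Thus at most $840N+20$ of these rounds are not good, and fewer than $4000N^3$ over all phases.

*(iv) Good rounds satisfy (2.7).* Let $t$ be good and let $z$ come from step 2. By (2.8) there is $z'\in6NG\,D_{t'}^*$ with
$$|z_j-z_j'|\le6NG\theta^2\beta_j^a\le6NG\theta\beta_j^t\qquad(j\in S).$$
For $j\notin S$ we have $|z_j|\le\theta\beta_j^t$ and $|z_j'|\le6NG\theta\beta_j^t$. By (2.9),
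$$\Big|\sum(z_j-z_j')\ell_j^*\Big|\le14N^2G\theta\gamma_t\quad\text{on }R^t .$$

Next, $\gamma_{t'}\le G^{-20}\gamma_t=\theta^2\gamma_t$ and $b^{t'}\le\beta^t$. The identity defining $D_{t'}^*$ and (2.9) give
$$\Big|\sum z_j'\ell_j^*\Big|\le6NG(\theta^2+r\theta)\gamma_t\le6N^2G\theta\gamma_t\quad\text{on }R^t .$$
Hence $|\Psi^T_{z,u^*}|\le\zeta:=20N^2G^{-9}\gamma_t$ on $R^t$.

The point $x^*$ is admissible in step 3, and the oscillation does not depend on the constant term of $g_0$. The chosen $v=u(\hat x)$ therefore has oscillation at most $2\zeta$. Since $z\ge0$, (2.1) gives $\Psi^T_{z,v}(\hat x)\le\Psi^T_{z,u^*}(\hat x)\le\zeta$. Using $G\ge1000N^2$, we conclude that on $R^t$
$$\Psi^T_{z,v}\le3\zeta\le G^{-8}\gamma_t/16\le\delta_t.\qquad∎$$

## 3. The algorithm

To apply Theorem 2.1 we need a schedule that stays above the error of an unknown certificate and often comes close to it. Section 3.1 builds polynomially many schedules, one of which will do this. Sections 3.2 and 3.3 use the resulting boxes for optimization.

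### 3.1. Shrinking the box

In this section $P$ is fixed, so we omit the superscript on $\Psi$.

An output $(z,v)$ of EXTRAPOLATE is used as follows. Compute $M=\max_{R^t}\Psi_{z,v}$. By (2.1), $z_j(u_j-v_j)^2\le M$ on $F$. For each $j\in J$ with $z_j>\max\{M,0\}$, intersect $B_j$ with an interval centered at $v_j$ whose radius is between one and two times $\sqrt{\max\{M/z_j,\varepsilon/16\}}$. We call this a *cut*. It preserves validity. Since $\omega_j\le1$ always holds, after the cut we have
$$\omega_j\le\max\{16M/z_j,\ \varepsilon\}\qquad\text{for all }j\in J\text{ with }z_j>0. \tag{3.1}$$

Put $W=r(E+1)$. Each recursive call uses its own values of $N$, $\Gamma_h$, $d$, $E$, and $W$.

**Procedure SHRINK$(k,P)$.** Start with $B^1=[-\frac12,\frac12]^J$. If $k=0$, return this box. Otherwise put $k'=\lfloor k/2\rfloor$ and perform the following for $t=1,\dots,(d+1)W+1$.

1. Run EXTRAPOLATE for every active schedule, using the rounds since that schedule became active. Apply all resulting cuts to $B^t$. Call the result $\tilde B^t$, with associated numbers $\tilde\omega_j^t$.
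2. Update the active schedules, and create schedules $(t,h)$ for $h=0,\dots,d$.
3. Intersect $\tilde B^t$ with the box returned by SHRINK$(k',R(\tilde B^t))$.
4. Perform $\lceil\log_2\Gamma_0\rceil$ basic steps to obtain $B^{t+1}$.

At the end, test whether the $R^t$ have a common point. If they do not, report $F=\emptyset$. Otherwise return the last box.

Schedule $(s,h)$ becomes active in round $s+1$, with $\gamma_{s+1}=20r$ and a candidate set $C=J$. Its update in round $t$ selects an index $j_t$ attaining
$$\sigma_t=\max_{j\in C}\ \tilde\omega_j^t/\tilde\omega_j^s,$$
and sets
$$\gamma_{t+1}=\min\{\gamma_t/\Gamma_h,\ 20r\sigma_t\}. \tag{3.2}$$
An index is deleted from $C$ once this schedule has selected it $E+1$ times. The schedule ends when $C$ is empty, which takes $W$ rounds. Since $\sigma_t\ge\varepsilon$ and $\gamma_t\le20r$, condition (2.5) holds.

**THEOREM 3.1.** *For $0\le k\le r$, SHRINK$(k,P)$ either reports correctly that $F=\emptyset$, or returns a valid box $B$ with $\mu(B)\le16\eta$ for every certificate of order at most $k$. The cost of SHRINK$(r,P)$ is $(N+d)^{O(\log2r)}$.*

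*Proof.* Every step preserves validity. We prove the error bound by induction on $k$, the case $k=0$ being trivial.

Suppose that a box is returned and that some certificate of order at most $k$ has final error greater than $16\eta$. Since the boxes decrease, all the errors $\mu_t=\mu(B^t)$ and $\tilde\mu_t=\mu(\tilde B^t)$ exceed $16\eta$. Let $\nu_t$ be the $(k'+1)$st largest of the numbers $\lambda_j\tilde\omega_j^t$, $j\in J$.

*(i) Progress in one round.* Apply Lemma 2.2 to $\tilde B^t$, with $X$ the indices of the $k'$ largest of these numbers. By induction, after step 3 we have $\lambda_j\omega_j\le16\eta+4r\nu_t$ for $j\in X$. For $j\notin X$ we have $\lambda_j\omega_j\le\nu_t$. The error after step 3 is thus at most $20r\max\{\eta,\nu_t\}$. Lemma 2.1, together with $\Gamma_0>20r$ and $\mu_{t+1}>16\eta$, now gives
$$\mu_{t+1}\le\nu_t,\qquad\mu_{t+1}\le\tilde\mu_t/\Gamma_0. \tag{3.3}$$

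Let $h_t$ be the least $h\ge0$ with $\tilde\mu_t/\nu_t\le\Gamma_h^2$. Since $\tilde\mu_t\le1$ and $\nu_t>\varepsilon$, we have $h_t\le d$. If $h_t>0$, then $\tilde\mu_t/\nu_t>\Gamma_{h_t}$. In either case (3.3) implies
$$\mu_{t+1}\le\mu_t/\Gamma_{h_t}. \tag{3.4}$$

*(ii) Choice of a schedule.* There is a round $s\le dW+1$ with $h_t\ge h_s$ for $s<t\le s+W$. To find it, start at $s=1$ and, whenever the condition fails, move to a round that violates it. Each move lowers $h_s$, so there are at most $d$ moves.

Consider schedule $(s,h_s)$ and write $\Gamma=\Gamma_{h_s}$. Extend $\lambda$ as in (2.4), and put $\hat\lambda=\lambda/\tilde\mu_s$. Let $Y$ consist of the indices of the $k'+1$ largest numbers $\lambda_j\tilde\omega_j^s$. Then
$$\Gamma^{-2}\le\hat\lambda_j\tilde\omega_j^s\le1\qquad(j\in Y). \tag{3.5}$$
At most $k-k'-1\le k'$ indices of $J\setminus Y$ have $\lambda_j\neq0$. Hence $\nu_t\le\max_{j\in Y}\lambda_j\tilde\omega_j^t$ in every round. By (3.3) and (3.5),
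$$\mu_{t+1}/\tilde\mu_s\le\max_{j\in Y}\ \tilde\omega_j^t/\tilde\omega_j^s. \tag{3.6}$$

Let $T$ be the first round in which this schedule selects an index of $Y$ for the $(E+1)$st time. Up to and including that selection, $Y\subseteq C$. We claim that
$$\gamma_t\ge20r\mu_t/\tilde\mu_s\qquad(s<t\le T).$$
For $t=s+1$ this holds because $\mu_{s+1}\le\tilde\mu_s$. In the inductive step, (3.4) handles the first term of (3.2) and (3.6) handles the second.

By Lemma 2.3, $\hat\lambda$ fits $(B^t,\gamma_t)$ for $s<t\le T$. The final test supplies a common point of the $R^t$. Theorem 2.1 therefore applies to these rounds.

*(iii) Too many exceptions.* In a nonexceptional round, (2.7) and (3.1) give $\hat\lambda_j\tilde\omega_j^t\le\max\{16\delta_t,\hat\lambda_j\varepsilon\}$ for every $j\in J$. Since $\lambda_j\varepsilon\le\eta<\tilde\mu_t$, it follows that
$$\tilde\mu_t/\tilde\mu_s\le16\delta_t .$$
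On the other hand, suppose that $j_t\in Y$. Then (3.5), (3.2), and $\gamma_t/\gamma_{t+1}\ge\Gamma>20r$ give
$$\frac{\tilde\mu_t}{\tilde\mu_s}\ge\Gamma^{-2}\sigma_t\ge\frac{\gamma_{t+1}}{20r\Gamma^2}>\frac{\gamma_{t+1}}{\Gamma^3}\ge\gamma_t\Big(\frac{\gamma_{t+1}}{\gamma_t}\Big)^4=16\delta_t .$$
Every round with $j_t\in Y$ is thus exceptional. There are at least $E+1$ such rounds up to $T$, contradicting Theorem 2.1.

*(iv) Cost.* The recursion has depth $\lfloor\log_2r\rfloor+1$, and each level adds $3r$ inequalities. The value of $N$ therefore stays polynomial in its initial value, and $d$ does not increase. Each call makes polynomially many recursive calls and has polynomial cost otherwise. ∎

### 3.2. Testing a level

We now consider
$$H_0=\min_{-\mathbf 1\le y\le\mathbf 1}H(y),\qquad H(y)=\max_{1\le i\le m}q_i(y), \tag{3.7}$$
where the coefficients of the convex quadratics $q_i$ lie in $[-1,1]$ and their Hessians have total rank $r\ge1$.

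Symmetric Gaussian elimination gives
$$q_i=a_i+\sum_{j\in J_i}w_ju_j^2 ,$$
where $a_i$ is affine, $w_j>0$, the $u_j$ are nonzero linear forms, and the sets $J_i$ partition a set $J$ of size $r$. Scale each $u_j$ so that its maximum on the unit box is $\frac12$. Then $w_j\le4n^2$. After dividing all $q_i$ by $4n^3$, we may assume that $\sum_{j\in J_i}w_j\le1$ and that $|a_i|\le1$ on the box. In particular, $|H_0|\le1$.

For a level $U$, let $P_U$ be the set of $x=(y,\xi,f)\in\mathbb R^n\times\mathbb R^J\times\mathbb R$ satisfying
$$\|y\|_\infty\le1,\qquad\|\xi\|_\infty\le1,\qquad a_i(y)+\sum_{j\in J_i}w_j\xi_j\le f\ \ (1\le i\le m),\qquad g_0:=U-f\ge0 .$$
Put $g_j=\xi_j+\varepsilon$ for $j\in J$. This is a normal form with $N=O(n+m+r)$.

If $U>H_0$, choose $y$ in the interior of the box with $H(y)<f<U$, and put $\xi_j=u_j^2$. This shows that
$$F\text{ contains a point with }g_j-u_j^2=\varepsilon\text{ for all }j\in J. \tag{3.8}$$

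**LEMMA 3.1.** *At cost $(N+d)^{O(\log2r)}$ one can either conclude that $H_0\ge U$, or find $y$ in the unit box with $H(y)\le U+\varepsilon$.*

*Proof.* Run SHRINK$(r,P_U)$. If it returns a box $B$, solve the linear system
$$x\in P_U,\qquad u(x)\in B,\qquad\ell_j^a(x)\ge\frac{\omega_j}{32r}, \tag{3.9}$$
where $j\in J$ and $a_j$ runs through the division points of a basic step. Any solution has $g_j-u_j^2\ge\omega_j/(32r)-\omega_j/(64r^2)\ge0$. Hence $u_j^2\le\xi_j+\varepsilon$ and $H(y)\le U+\varepsilon$.

It remains to show that a solution is found whenever $H_0<U$. By (3.8), a box is returned in that case. We claim that some $x\in P_U$ has $g_j-u_j^2\ge\omega_j/(32r)$ for all $j\in J$. Otherwise the minimax theorem gives $\lambda\ge0$ with $\max_J\lambda_j=1$ and
$$\eta:=\max_{P_U}\sum_J\lambda_j(g_j-u_j^2)<\sum_J\frac{\lambda_j\omega_j}{32r}.$$
Let $v$ be the value of $u$ at a maximizer. Then $\sum_J\lambda_j\ell_j^v$ is the linearization there, so it is at most $\eta$ on $P_U$. By (3.8), $\eta\ge\varepsilon$. Thus $(\lambda,v,\eta)$ is a certificate with $\eta<\mu(B)/32$, contradicting Theorem 3.1.

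The point given by the claim lies in the closure of the nonempty set $F$. Hence $u(x)\in B$, and by (2.1) the point solves (3.9). ∎

### 3.3. Reducing the gap

Bisection with Lemma 3.1 would need order $\log(1/\varepsilon)$ tests. A second use of Theorem 2.1 avoids this.

We maintain numbers $L,U$ and a point $y$ with $L\le H_0\le H(y)<U$, starting from $L=-1$, $U=2$, and $y=0$. A *test* at level $U'$ applies Lemma 3.1. If it returns a point, we replace $U$ by $\min\{U,U'+2\varepsilon\}$ and keep the better point. Otherwise we replace $L$ by $\max\{L,U'\}$. We stop as soon as $U-L\le8\varepsilon$.

Let $U_t$ and $\Delta_t$ be the values of $U$ and $U-L$ at the start of round $t$, and put $\gamma_t=640r\Delta_t$. The round consists of four steps.

1. Let $B^t$ be the box returned by SHRINK$(r,P_{U_t})$, intersected with $B^{t-1}$ if $t>1$.
2. Run EXTRAPOLATE. For each output with $z_0>0$, replace $L$ by $\max\{L,\ U_t-M/z_0\}$, where $M=\max_{R^t}\Psi^t_{z,v}$. Call the resulting bound $L'$.
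3. Bisect on the integer $i$, $0\le i\le\lceil\log_2(4/\varepsilon)\rceil$, to find consecutive levels $L'+2^i\varepsilon$ and $L'+2^{i+1}\varepsilon$ such that the test returns a point only at the second.
4. Test midpoints of $[L,U]$ until $U-L\le\Delta_t/\Gamma_0$.

In step 3 the highest level exceeds $H_0$ and so returns a point. If the lowest level also returns one, the algorithm stops. Otherwise the required pair is found with $O(\log\log(1/\varepsilon))$ tests. Each test in step 4 multiplies the gap by at most $\frac34$.

**THEOREM 3.2.** *Let the coefficients in (3.7) lie in $[-1,1]$, and let $0<\varepsilon\le\frac14$. A point $y$ of the unit box with $H(y)\le H_0+\varepsilon$ can be computed at cost $(n+m+\log\log(1/\varepsilon))^{O(\log2r)}$.*

*Proof.* The scaling and the stopping tolerance are absorbed by running the algorithm with $\varepsilon/(32n^3)$, which we again call $\varepsilon$. We verify step 2 and bound the number of rounds.

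Let $y^*$ solve (3.7), and put $v^*=u(y^*)$ and $x^*=(y^*,((v_j^*)^2)_j,H_0)$. For every $U_t$, the point $x^*$ lies in the closure of $F$ and hence in $R^t$. For any output $(z,v)$, all terms of $\Psi^t_{z,v}(x^*)$ are nonnegative. Thus $z_0(U_t-H_0)\le M$, and step 2 preserves $L\le H_0$.

The optimality conditions for (3.7) give weights $p_i\ge0$ with sum one such that the linearization of $\sum p_iq_i$ at $y^*$ is at least $H_0$ on the box. Put $\lambda_j=p_iw_j\le1$ for $j\in J_i$. The inequalities of $P_U$ other than $g_0\ge0$ imply
$$\sum_J\lambda_j\ell_j^{v^*}\le f-H_0+\varepsilon .$$
Apply Farkas' lemma to these inequalities, and add $g_0$ with $\lambda_0=1$. This gives a single vector $\lambda$ that satisfies (2.4) in every round, with
$$\eta_t=U_t-H_0+\varepsilon\le2\Delta_t .$$
Theorem 3.1 gives $\mu(B^t)\le32\Delta_t$. By Lemma 2.3, $\lambda$ fits $(B^t,\gamma_t)$.

Suppose that $T$ rounds are completed without stopping. Step 4 and the bounds $8\varepsilon<\Delta_t\le3$ ensure (2.5), so Theorem 2.1 applies. In a nonexceptional round some output has $z_0\ge1$ and $M-z_0(U_t-U_T)\le\delta_t$. Hence
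$$L'\ge U_T-\delta_t\ge H_0-\delta_t .$$
Step 3 finds $\sigma=2^i\varepsilon\le H_0-L'$ and leaves a gap of at most $\sigma+2\varepsilon\le3\sigma$. Therefore
$$\Delta_{t+1}\le3\delta_t\le\frac{3\gamma_{t+1}}{16\Gamma_0^3}=\frac{120r}{\Gamma_0^3}\Delta_{t+1}<\Delta_{t+1},$$
which is impossible. Every completed round is thus exceptional, and $T\le E$. The cost bound follows from Theorem 3.1 and Lemma 3.1. ∎

## 4. Constrained problems and exact feasibility

### 4.1. Approximate solutions

**THEOREM 4.1.** *Let [QCQP] be feasible, with coefficients in $[-1,1]$ and optimal value $q^*$, and let $0<\varepsilon\le\frac14$. At cost $(n+m+\log\log(1/\varepsilon))^{O(\log2r)}$ one can find $y$ in the unit box with $q_0(y)\le q^*+\varepsilon$ and $q_i(y)\le\varepsilon$ for $i\ge1$.*

*Proof.* Put $\alpha=7n^2/\varepsilon$ and
$$H=\max\{q_0,\ q_0+\alpha q_1,\dots,q_0+\alpha q_m\}.$$
The minimum of $H$ on the box is at most $q^*$.

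Divide by $1+\alpha$ to normalize the coefficients. All these functions are built from the same $r$ squares, so we use one variable $\xi_j$ per square. The sets $J_i$ of section 3.2 may then overlap, with weights $w_{ij}$ depending on $i$. Each function contains at most $2n$ squares, so a further division by $8n^3$ gives $\sum_jw_{ij}\le1$. Sections 3.2 and 3.3 apply unchanged, except that the multiplier in the proof of Theorem 3.2 becomes $\lambda_j=\sum_ip_iw_{ij}\le1$.

With the tolerance scaled accordingly, we obtain $y$ with $H(y)\le q^*+\varepsilon$ at the stated cost. Then $q_0(y)\le q^*+\varepsilon$. Since $|q_0|\le3n^2$ on the box, we also have $\alpha q_i(y)\le6n^2+\varepsilon$, and so $q_i(y)\le\varepsilon$. ∎

### 4.2. Exact decisions

We use the following consequence of the radius bounds of Basu and Roy [3]. There is an absolute integer constant $c_0$ with this property. Let a nonempty subset of $\mathbb R^p$ be defined by $s$ equations and weak inequalities of degree at most two, with integer coefficients of absolute value at most $Z$, where $Z\ge2$. Then the set meets the ball about the origin of radius
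$$Z^{2^{c_0(p+s)}}, \tag{4.1}$$
and it lies in that ball if it is bounded.

**THEOREM 4.2.** *Let $q_1,\dots,q_m$ be convex quadratic functions on $\mathbb R^n$ with integer coefficients of at most $\tau$ bits and total Hessian rank $r\ge1$. Whether $q_1(y)\le0,\dots,q_m(y)\le0$ has a real solution can be decided at cost $(n+m+\log\tau)^{O(\log2r)}$.*

*Proof.* By (4.1) there is an integer $R_0$, with $\log\log R_0=O(n+m+\log\tau)$, such that the system is solvable if and only if
$$H_0:=\min_{\|y\|_\infty\le R_0}\ \max_iq_i(y)\le0 .$$

If $0<H_0\le1$, the set
$$\{(y,f,w):\ \|y\|_\infty\le R_0,\ \ q_i(y)\le f\le1\ (1\le i\le m),\ \ fw=1\}$$
is bounded and contains a point with $w=1/H_0$. A second application of (4.1) therefore gives $\delta\in(0,\frac14]$, with $\log\log(1/\delta)=O(n+m+\log\tau)$, such that $H_0\le0$ or $H_0\ge\delta$. Both $R_0$ and $\delta$ are computed from the largest coefficient by $O(n+m)$ squarings.

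Rescale the box and the coefficients, and apply Theorem 3.2 to find $y$ with $\|y\|_\infty\le R_0$ and $\max_iq_i(y)\le H_0+\delta/2$. The system is solvable exactly when $\max_iq_i(y)<\delta$. ∎

PosSLP is the problem of deciding whether an integer, given by a straight-line program of additions, subtractions, and multiplications starting from $1$, is positive [1].

**COROLLARY 4.1.** *With a strongly polynomial algorithm for linear programming, as given in [15], the bounds of Theorems 3.2, 4.1, and 4.2 hold for the number of arithmetic operations and comparisons. Solvability of a system of convex quadratic inequalities with integer coefficients and encoding length $\mathcal L$ is then decidable in time $2^{O(\log^2\mathcal L)}$ by a Turing machine with a PosSLP oracle.*

*Proof.* Each linear program has polynomial dimensions and so takes polynomially many operations. For the second statement use the simulation of [1]. Store the numerator and denominator of every number as straight-line programs. An operation adds a bounded number of instructions, and a comparison takes a bounded number of oracle calls. ∎

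Theorem 4.2 decides, for example, whether any number of ellipsoids have a common point, including cases of tangency. It also decides whether the optimal value of [QCQP] is at most a given rational number.

## 5. Summary and concluding remarks

We reduced convex quadratically constrained programming to quasi-polynomially many linear programs, with the accuracy entering only through $\log\log(1/\varepsilon)$. This dependence is mild enough to decide feasibility exactly. As in [7], the gain comes from an extrapolation that needs no nondegeneracy assumption. In place of an eventually constant sign vector, the analysis uses a polynomial bound on the number of rounds in which the extrapolation fails.

We have not obtained a polynomial bound. The logarithmic exponent comes only from the recursion in SHRINK, which keeps one schedule both above and close to the unknown error. The intermediate numbers may be very long, and the method is not proposed for floating-point use. Finally, the proofs use constraints of the form $u_j^2\le g_j$. They do not cover general second-order cone or semidefinite constraints.
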